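# Order isomorphisms and isometries of generalized ψ-estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barczy and Páles (2023) described when one generalized $\psi$-estimator lies below another on every sample. We determine all bijections that preserve this order, for any sample space with at least four points and without regularity assumptions. Up to relabelling the observations and the parameter, they replace $\psi$ by $a(x)\psi_+^r-b(x)\psi_-^r$. For weighted generalized $\psi$-estimators, all positive $a,b,r$ occur. For unweighted ones, exactly those with $r=1$ and rational weights occur; the proof uses the six exponentials theorem. We also find the automorphisms of the Bajraktarević-type and quasi-arithmetic-type estimators, and the surjective isometries for the uniform distance. The number four is sharp.

## 1 Introduction

This paper determines the symmetries of the comparison order of generalized $\psi$-estimators. Given a set $X$, an open interval $\Theta$ and a function $\psi:X\times\Theta\to\mathbb R$, the $\psi$-estimator of Huber [10] assigns to observations $x_1,\dots,x_n$ a root $t$ of $\sum_i\psi(x_i,t)=0$. Barczy and Páles [2] replaced the root by a point of sign change. In [3] they characterized the pairs $\psi,\varphi$ for which the first estimator is at most the second on every sample.

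The estimators thus form a partially ordered set, and one may ask how much of an estimator is determined by its position in it. In other words, *which bijections between classes of estimators preserve the order in both directions?* We have not found this question in the literature.

Two kinds of such maps are obvious: permutations of $X$ and increasing homeomorphisms of $\Theta$. A third is suggested by the criterion $\psi(x,t)\varphi(y,t)\le\psi(y,t)\varphi(x,t)$ of [3, Theorem 3.1 (iii)], which contains products but no sums. For $a,b:X\to(0,\infty)$ and $r>0$, define the *power transform* $\tau$ by

$$(\tau\psi)(x,t):=\begin{cases}a(x)\,\psi(x,t)^r&\text{if }\psi(x,t)\ge0,\\ -b(x)\,|\psi(x,t)|^r&\text{if }\psi(x,t)<0.\end{cases}\tag{1.1}$$

Our main result, Theorem 4.5, says that there is no fourth kind when $|X|\ge4$.

Section 2 discusses earlier work. Section 3 shows that power transforms preserve order and distance, and that every generalized $\psi$-estimator is an envelope of quasi-arithmetic-type estimators. Section 4 proves the main result. Theorem 5.1 gives the exact automorphism groups of five classes considered in [3], and Theorem 6.1 describes the isometries. The examples of Section 7 show, in particular, that the order of weighted estimators cannot distinguish the sample mean from an expectile or an $L^p$-quantile.

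Throughout, $X$ and $Y$ are nonempty sets, and $\Theta$ and $\Theta'$ are nonempty open intervals. We write $\mathbb R_{++}$ and $\mathbb Q_{++}$ for the positive reals and rationals. A *sample* is an element $\boldsymbol x=(x_1,\dots,x_n)$ of some $X^n$. It is *two-valued* if it has at most two distinct entries. For $u:X\to\mathbb R$ put $u[\boldsymbol x]:=\frac1n\sum_iu(x_i)$, and write $\psi_t:=\psi(\cdot,t)$. Given distinct $x,y\in X$ and $q=m/k\in\mathbb Q_{++}$, let $\boldsymbol z_q$ consist of $k$ copies of $x$ and $m$ copies of $y$. Only the proportions in a sample will matter.

**1.1 Definition** ([2], [4])**.** A *point of sign change* of a function on $\Theta$ is a point of $\Theta$ to the left of which the function is positive and to the right of which it is negative. We call $\psi:X\times\Theta\to\mathbb R$

1. a *$T$-function* if $t\mapsto\psi_t[\boldsymbol x]$ has a point of sign change $\vartheta_\psi(\boldsymbol x)$ for every sample $\boldsymbol x$;
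2. a *$Z$-function* if, in addition, $\psi_t[\boldsymbol x]$ always vanishes at $t=\vartheta_\psi(\boldsymbol x)$;
3. a *$W$-function* if every weighted sum $\sum_i\lambda_i\psi(x_i,\cdot)$ with positive real weights has a point of sign change.

The corresponding sets of estimators $\vartheta_\psi$ are denoted by $\mathcal T$, $\mathcal Z$ and $\mathcal W$. They are ordered pointwise, as functions of the sample.

**1.2 Definition.** The class $\mathcal B$ of *Bajraktarević-type* estimators is generated by the functions $w(x)(F(x)-f(t))$, where $w>0$, $f:\Theta\to\mathbb R$ is strictly increasing and $F:X\to\operatorname{conv}f(\Theta)$. Taking $w=1$ gives the class $\mathcal A$ of *quasi-arithmetic-type* estimators. The subclasses $\mathcal B_0$ and $\mathcal A_0$ are obtained by requiring $f(\Theta)=\mathbb R$.

Thus $\mathcal A_0$ consists of the estimators $g(F[\cdot])$, and $\mathcal B_0$ of the estimators $g((wF)[\cdot]/w[\cdot])$, where $g:\mathbb R\to\Theta$ is an increasing homeomorphism. Clearly $\mathcal B_0\subseteq\mathcal Z\subseteq\mathcal T$, and $\mathcal A\subseteq\mathcal B\subseteq\mathcal W\subseteq\mathcal T$ by [3, Section 4].

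For $M=\vartheta_\psi$ we shall constantly use the implications

$$M(\boldsymbol x)>t\ \Rightarrow\ \psi_t[\boldsymbol x]>0,\qquad \psi_t[\boldsymbol x]\ge0\ \Rightarrow\ M(\boldsymbol x)\ge t,$$

their mirror images, and the mean-type property [3, Proposition 1.4]

$$\min_iM(x_i)\le M(\boldsymbol x)\le\max_iM(x_i).\tag{1.2}$$

The next two lemmas adapt [3, Theorem 3.1] to arbitrary $T$-functions.

**1.3 Lemma.** *For $u,v:X\to\mathbb R$ the following are equivalent:*

*(i) no sample satisfies $u[\boldsymbol x]>0>v[\boldsymbol x]$;*

*(ii) no two-valued sample does so;*

*(iii) $\alpha u\le\beta v$ on $X$ for some $\alpha,\beta\ge0$, not both zero.*

**Proof.** Only (ii)$\Rightarrow$(iii) needs an argument. By Carathéodory's theorem, each point of the convex cone generated by the vectors $(u(x),v(x))$ is a nonnegative combination of two of them. Approximating the coefficients by rationals, we see from (ii) that this cone misses the open quadrant $\{(p,q):p>0>q\}$. A separating line passes through the origin and gives (iii). $\square$

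**1.4 Lemma.** *For $T$-functions $\psi,\varphi$, let $D(\psi,\varphi)$ be the set of $(t,s)\in\Theta^2$ such that $\psi_t[\boldsymbol x]>0>\varphi_s[\boldsymbol x]$ for some sample. Then*

$$\sup(\vartheta_\psi-\vartheta_\varphi)=\sup\{t-s:(t,s)\in D(\psi,\varphi)\},$$

*and the left side is unchanged if only two-valued samples are used.*

**Proof.** If $t<\vartheta_\psi(\boldsymbol x)$ and $s>\vartheta_\varphi(\boldsymbol x)$, then $(t,s)\in D(\psi,\varphi)$. Conversely, for $(t,s)\in D(\psi,\varphi)$, Lemma 1.3 gives a two-valued $\boldsymbol z$ with $\vartheta_\psi(\boldsymbol z)\ge t$ and $\vartheta_\varphi(\boldsymbol z)\le s$. $\square$

The monotonicity in the next lemma is known from [2].

**1.5 Lemma.** *Let $M=\vartheta_\psi\in\mathcal T$ and $M(y)<M(x)$. The ratio $R(t):=-\psi(x,t)/\psi(y,t)$ is positive and nonincreasing on $(M(y),M(x))$. Its right-hand limit $\rho^{xy}_M(t):=R(t+0)$ satisfies*

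$$M(\boldsymbol z_q)>t\iff q<\rho_M^{xy}(t),\qquad q\in\mathbb Q_{++}.\tag{1.3}$$

*In particular, $\rho_M^{xy}$ is right-continuous and does not depend on the choice of $\psi$.*

**Proof.** The sign of $\psi_t[\boldsymbol z_q]$ is that of $R(t)-q$. Hence $R(s)<q<R(t)$ is impossible for $s<t$. Both sides of (1.3) say that $R(t')>q$ for some $t'>t$. $\square$

We shall also use an elementary observation.

**(P)** If $u,v:E\to\mathbb R\setminus\{0\}$ have the same signs, both signs occur, and $u(x)/u(y)=v(x)/v(y)$ whenever $u(x)>0>u(y)$, then $v$ is a positive multiple of $u$.

## 2 Historical notes about comparison of means and order isomorphisms

The comparison theorem of [3] extends results of Daróczy and Páles [8] and Páles [17] on deviation and quasideviation means. These results compare individual means or estimators. Lattice-type properties of a whole family, that of the quasi-arithmetic means, are studied by Kiss and Pasteczka [12].

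Particular power transforms are familiar ways of building estimators. Constant unequal weights $a,b$ give the expectiles of Newey and Powell [16] and the M-quantiles of Breckling and Chambers [6]. Applied to $x-t$ with a general exponent, they give the $L^p$-quantiles of Chen [7].

The recovery of a space from an ordered set of functions on it goes back to Kaplansky [11]. Leung and Tang [15] treat nonlinear order isomorphisms of many function spaces, and Artstein-Avidan and Milman [1] treat convex functions. We follow the usual plan of first recognizing points in terms of the order. The results themselves do not apply, since $\mathcal T$ is closed neither under sums (see [5, Example 2.9]) nor under pointwise maxima. Moreover, our automorphisms need not come from maps of samples (Example 7.2). In this respect they resemble Kloeckner's exotic isometries of the Wasserstein space of the line [13]. The idea of detecting point evaluations by distances from remote points, used in Section 6, is adapted from Walsh's work on horofunctions [19].

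Finally, we need the following theorem of Glass and Ribenboim [9].

**2.1 Theorem.** *If $r>0$ and $p\mapsto p^r$ maps $\mathbb Q_{++}$ onto itself, then $r=1$.*

Indeed, by the six exponentials theorem [14], the numbers $2^r,3^r,5^r$ can all be algebraic only for rational $r$. Then $2^r,2^{1/r}\in\mathbb Q$ forces $r=1$.

## 3 Power transforms and quasi-arithmetic-type minorants

At each $x$, the substitution (1.1) is strictly increasing and positively homogeneous of degree $r$. Hence, for $\alpha,\beta\ge0$,

$$\operatorname{sign}(\beta\varphi_s-\alpha\psi_t)=\operatorname{sign}(\beta^r\tau\varphi_s-\alpha^r\tau\psi_t)\quad\text{on }X.\tag{3.1}$$

The inverse of $\tau$ is the power transform with data $(a^{-1/r},b^{-1/r},1/r)$.

**3.1 Proposition.** *(i) Every power transform maps $W$-functions to $W$-functions.*

*(ii) If $r=1$ and $a,b$ are rational-valued, then $\tau$ maps $T$-functions to $T$-functions and $Z$-functions to $Z$-functions.*

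*(iii) If $\psi,\varphi,\tau\psi,\tau\varphi$ are $T$-functions, then $\sup(\vartheta_{\tau\psi}-\vartheta_{\tau\varphi})=\sup(\vartheta_\psi-\vartheta_\varphi)$.*

**Proof.** Let $\psi$ be a $T$-function. A weighted sum $S$ of the functions $\tau\psi(x_i,\cdot)$ is positive near the left end of $\Theta$ and negative near the right end. So it has a point of sign change, namely $\sup\{t:S(t)\ge0\}$, unless $S(s)\le0\le S(t)$ for some $s<t$.

(i) Fix $s<t$ and a finite nonempty $E\subseteq X$. Since $\psi$ is a $W$-function, the convex hull of the points $(\psi_t(x),\psi_s(x))$, $x\in E$, misses the closed quadrant $\{(p,q):p\ge0\ge q\}$. Strict separation gives $\alpha,\beta\ge0$ with $\alpha\psi_t<\beta\psi_s$ on $E$. By (3.1), $\alpha^rS(t)<\beta^rS(s)$ for every weighted sum $S$ supported in $E$. This excludes $S(s)\le0\le S(t)$.

(ii) Suppose that $s<t$ and $\tau\psi_s[\boldsymbol x]\le0\le\tau\psi_t[\boldsymbol x]$. Delete the entries with $\psi_t(x_i)<0<\psi_s(x_i)$. The sample stays nonempty and the inequalities persist. Each remaining entry satisfies either $\psi_t(x_i)\ge0$ and $\psi_s(x_i)>0$, or $\psi_s(x_i)\le0$ and $\psi_t(x_i)<0$. Thus $\tau$ multiplies both values by the same $c_i\in\mathbb Q_{++}$. Repeating the $x_i$ in proportion to the $c_i$ gives a sample $\boldsymbol y$ with $\psi_s[\boldsymbol y]\le0\le\psi_t[\boldsymbol y]$, which is impossible.

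Now let $\psi$ be a $Z$-function, put $t:=\vartheta_{\tau\psi}(\boldsymbol x)$, and suppose that $\tau\psi_t[\boldsymbol x]>0$. Let $c_i:=a(x_i)$ if $\vartheta_\psi(x_i)>t$ and $c_i:=b(x_i)$ otherwise, and form $\boldsymbol y$ as before. For $t'$ in some interval $[t,t+\delta)$, the numbers $\tau\psi_{t'}[\boldsymbol x]$ and $\psi_{t'}[\boldsymbol y]$ have the same sign. Since $\psi$ is a $Z$-function, $\vartheta_\psi(\boldsymbol y)>t$. Hence $\tau\psi_{t'}[\boldsymbol x]>0$ for some $t'>t$, a contradiction. The case $\tau\psi_t[\boldsymbol x]<0$ is symmetric.

(iii) By Lemma 1.3 and (3.1), $D(\tau\psi,\tau\varphi)=D(\psi,\varphi)$. Apply Lemma 1.4. $\square$

If $h$ is an increasing homeomorphism between open intervals, then $h\circ\vartheta_\psi$ is generated by $\psi(x,h^{-1}(t))$. This operation respects the classes of Section 1 and commutes with $\tau$, so we may work with $\Theta=\mathbb R$. In that case $-\vartheta_\psi$ is generated by $-\psi(x,-t)$, and those classes are also stable under $M\mapsto-M$.

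**3.2 Lemma.** *Let $\Theta=\mathbb R$. For every $M=\vartheta_\psi\in\mathcal T$ there is $G:X\to\mathbb R$ with $G[\cdot]\le M$.*

**Proof.** If $M$ is bounded below, take a constant. Otherwise, by (1.2), $\psi_{-j}$ takes both signs for all integers $j\ge j_0$, with some $j_0\ge1$. Lemma 1.3 gives $\alpha\psi_{-j}\le\beta\psi_{-j-1}$, where necessarily $\alpha,\beta>0$. So there are positive multiples $u_j$ of $\psi_{-j}$ with $u_j\le u_{j+1}$. For each $x$ the sequence $u_j(x)$ is eventually positive. Therefore

$$G_0(x):=\min\Big(-j_0,\ \inf_{j\ge j_0}\big(j^2u_j(x)-j\big)\Big)$$

is finite. Given a sample, put $j:=\lceil-G_0[\boldsymbol x]\rceil\ge j_0$. Then $j^2u_j[\boldsymbol x]\ge G_0[\boldsymbol x]+j\ge0$, whence $M(\boldsymbol x)\ge-j>G_0[\boldsymbol x]-1$. Take $G:=G_0-1$. $\square$

**3.3 Lemma.** *Let $\Theta=\mathbb R$, let $M_i=\vartheta_{\psi^i}\in\mathcal T$ for $i=1,\dots,k$, and let $t<t'$. Suppose that $u\le\psi^i_{t'}$ on $X$ for all $i$, and that $u[\cdot]>0$ on a finite nonempty set $S$ of samples. Then some $K\in\mathcal A_0$ satisfies $K\le M_i$ for all $i$ and $K>t$ on $S$. If the $M_i$ are bounded, there is also a bounded $K\in\mathcal B_0$ with these properties.*

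**Proof.** By Lemma 3.2 there is $G$ with $G[\cdot]\le M_i$ for all $i$. Let $E$ be the finite set of entries of the samples in $S$, and let $\delta:=\min_Su[\cdot]$. Put $F:=u$ on $E$ and $F:=\min(u,G,0)$ elsewhere. Choose $C>\delta$ with $F\le C$ and $F\le G+C$. Take an increasing homeomorphism $g$ of $\mathbb R$ such that

$$g(z)\le z-C\quad\text{for }z\le0,\qquad t<g(\delta)<g(C)\le t'.$$

Then $K:=g(F[\cdot])$ exceeds $t$ on $S$. If $F[\boldsymbol x]\le0$, then $K(\boldsymbol x)\le G[\boldsymbol x]\le M_i(\boldsymbol x)$. If $F[\boldsymbol x]>0$, then $\psi^i_{t'}[\boldsymbol x]>0$, so $K(\boldsymbol x)\le t'\le M_i(\boldsymbol x)$.

In the bounded case put $w:=1+|u|$ and $K:=g(u[\cdot]/w[\cdot])$. Here $g$ is chosen so that $g(0)$ is a lower bound of all the $M_i$, $g(\min_Su[\cdot]/w[\cdot])>t$ and $g(1)\le t'$. The same two cases give $K\le M_i$. $\square$

Taking $k=1$ and $u=\psi_{t'}$, and then passing to $-M$, we get the following.

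**3.4 Corollary.** *Every $M\in\mathcal T$ is the pointwise supremum of the members of $\mathcal A_0$ below it, and the pointwise infimum of those above it.*

Thus explicit bounds, like those found for a Beta-type likelihood equation in [3, Proposition 5.5], exist for every generalized $\psi$-estimator. They can be made arbitrarily accurate at any given sample.

**3.5 Definition.** A superscript $b$ denotes the bounded members of a class. A class $\mathcal E$ of estimators on $(X,\Theta)$ is *admissible* if $\mathcal A_0\subseteq\mathcal E\subseteq\mathcal T$, or if $\Theta=\mathbb R$ and $\mathcal B_0^b\subseteq\mathcal E\subseteq\mathcal T^b$.

**3.6 Corollary.** *Let $\Theta=\mathbb R$, let $\mathcal E$ be admissible, and let $\boldsymbol z$ be a sample with entries in $\{x,y\}$. If $M_1,\dots,M_k\in\mathcal E$ all exceed $t$ at $x$ and at $\boldsymbol z$, then so does some common lower bound $K\in\mathcal E$. The mirror statement holds for upper bounds.*

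**Proof.** Choose $t'>t$ below all the values $M_i(x)$ and $M_i(\boldsymbol z)$. Multiply the generating functions by positive constants so that $\psi^i_{t'}(x)=1$. Then $u:=\min_i\psi^i_{t'}$ satisfies $u(x)=1$ and $u[\boldsymbol z]=\min_i\psi^i_{t'}[\boldsymbol z]>0$. Apply Lemma 3.3. $\square$

## 4 Order isomorphisms of generalized ψ-estimators

An *order isomorphism* is a bijection $\Phi$ such that $M\le N$ if and only if $\Phi M\le\Phi N$. In Lemmas 4.1–4.4, $\mathcal E$ and $\mathcal F$ are admissible classes on $(X,\mathbb R)$ and $(Y,\mathbb R)$, and $\Phi:\mathcal E\to\mathcal F$ is an order isomorphism.

Let $M^\circ:X\to\mathbb R$ be the restriction of $M$ to samples of size one. The set $V(\mathcal E):=\{M^\circ:M\in\mathcal E\}$ consists either of all real functions on $X$ or of all bounded ones. Moreover,

$$M\in\mathcal E\text{ is constant}\iff\text{no other }N\in\mathcal E\text{ has }N^\circ=M^\circ.\tag{4.1}$$

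The forward implication follows from (1.2). If $M$ is not constant, neither is $M^\circ$. Then the estimators $g((g^{-1}\circ M^\circ)[\cdot])$, with $g$ an increasing homeomorphism of $\mathbb R$, belong to $\mathcal E$, restrict to $M^\circ$, and are not all equal.

By an *$x$-estimator* we mean an estimator $K=g(\mathbf 1_x[\cdot])$ with such a $g$. It belongs to every admissible class. For $y\ne x$ we have $\rho_K^{xy}=1/g^{-1}-1$ on $(g(0),g(1))$. So $\rho^{xy}_K$ can be any decreasing homeomorphism of any bounded open interval onto $\mathbb R_{++}$.

The following relation takes the place of lattice operations. Write $(M,P)\rhd(N,Q)$ if there are $K,L\in\mathcal E$ with

$$K\le M,\quad K\le P,\quad L\ge N,\quad L\ge Q,\quad K\not\le L.$$

It is preserved by $\Phi$ and $\Phi^{-1}$.

**4.1 Lemma.** *For $M,P,N,Q\in\mathcal E$, we have $(M,P)\rhd(N,Q)$ if and only if there are $t\in\mathbb R$, points $x,y\in X$ (possibly equal) and a sample $\boldsymbol z$ with entries in $\{x,y\}$ such that*

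$$M,P>t\ \text{ at }x\text{ and at }\boldsymbol z,\qquad N,Q<t\ \text{ at }y\text{ and at }\boldsymbol z.$$

**Proof.** Under this condition, Corollary 3.6 gives bounds $K,L$ with $K(\boldsymbol z)>t>L(\boldsymbol z)$. Conversely, let $K,L$ be as in the definition. Lemma 1.4 gives a two-valued $\boldsymbol z$ and a number $t$ with $K(\boldsymbol z)>t>L(\boldsymbol z)$. By (1.2), $\boldsymbol z$ has entries $x,y$ with $K(x)>t>L(y)$. If $x\ne y$, we are done. If $x=y$, replace $\boldsymbol z$ by $(x)$. $\square$

We first recover the values at single observations from the order.

**4.2 Lemma.** *For $M,N\in\mathcal E$ the following are equivalent:*

*(i) $M^\circ\not\le N^\circ$;*

*(ii) there are $M'\le M$ and $N'\ge N$ in $\mathcal E$ with $M'\not\le N'$ such that no $P,Q\in\mathcal E$ satisfy both $(M',P)\rhd(N',Q)$ and $(M',Q)\rhd(N',P)$.*

**Proof.** (i)$\Rightarrow$(ii). Let $M(x_0)>t_0>N(x_0)$. Put $A:=t_0-1+2\cdot\mathbf 1_{x_0}[\cdot]$ and $B:=2t_0-A$. Corollary 3.6 gives $M'\le M,A$ and $N'\ge N,B$ with $M'(x_0)>t_0>N'(x_0)$. If $M'(x)>N'(y)$, then $A(x)>B(y)$, and so $x=y=x_0$. By Lemma 4.1, the two relations in (ii) would therefore imply $P(x_0)>Q(x_0)$ and $Q(x_0)>P(x_0)$, respectively.

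(ii)$\Rightarrow$(i). Suppose that $M^\circ\le N^\circ$, and let $M',N'$ be as in (ii). Take a two-valued $\boldsymbol z$ and numbers $c,d$ with $N'(\boldsymbol z)<c<d<M'(\boldsymbol z)$. There are entries $x,y$ of $\boldsymbol z$ with $M'(x)>d$ and $N'(y)<c$. They are distinct because $M'(x)\le N'(x)$, so we may write $\boldsymbol z=\boldsymbol z_q$.

If $\psi,\varphi$ generate $M',N'$, then $\psi_d[\boldsymbol z_q]>0>\varphi_c[\boldsymbol z_q]$. These inequalities persist for some rational $q'>q$. Hence $M'(\boldsymbol z_{q'})\ge d$ and $N'(\boldsymbol z_{q'})\le c$. Choose $x$-estimators $P,Q$ with values in $(c,d)$ such that

$$P(\boldsymbol z_{q'})<Q(\boldsymbol z_{q'})<Q(\boldsymbol z_q)<P(\boldsymbol z_q).$$

Lemma 4.1, applied with $\boldsymbol z_q$ and with $\boldsymbol z_{q'}$, gives both relations in (ii), a contradiction. $\square$

**4.3 Lemma.** *There are a bijection $\pi:X\to Y$ and an increasing homeomorphism $h$ of $\mathbb R$ such that $(\Phi M)(\pi x)=h(M(x))$ for all $M\in\mathcal E$ and $x\in X$.*

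**Proof.** By Lemma 4.2, $\Phi^\circ(M^\circ):=(\Phi M)^\circ$ defines an order isomorphism of the lattice $V(\mathcal E)$ onto $V(\mathcal F)$. By (4.1), $\Phi$ maps the constants onto the constants. This defines $h$. Composing with $h^{-1}$, we may assume that every constant is fixed.

Let $c\in\mathbb R$. The functions $v\ge c$, $v\ne c$, for which the order interval $[c,v]$ is a chain are those in the rays $R_{c,x}:=\{c+\lambda\mathbf 1_x:\lambda>0\}$. Two of them are comparable exactly when they lie in the same ray. Hence $\Phi^\circ(R_{c,x})=R_{c,\pi_cx}$ for a bijection $\pi_c:X\to Y$. Now $v(x)>c$ holds if and only if $\max(v,c)$ dominates a member of $R_{c,x}$. Therefore

$$v(x)>c\iff(\Phi^\circ v)(\pi_cx)>c,\qquad v\in V(\mathcal E).$$

For $c<c'$, take $v\in R_{c,x}$ with $v(x)>c'$. Then $\Phi^\circ v$ exceeds $c'$ at $\pi_{c'}x$, and it exceeds $c$ only at $\pi_cx$. So $\pi_c$ does not depend on $c$, and the displayed equivalence proves the lemma. $\square$

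Next we pass to two-valued samples.

**4.4 Lemma.** *Suppose that $Y=X$ and $(\Phi M)^\circ=M^\circ$ for all $M\in\mathcal E$. For any distinct $x,y\in X$ there is an increasing bijection $\gamma_{xy}$ of $\mathbb R_{++}$ such that $\rho^{xy}_{\Phi M}=\gamma_{xy}\circ\rho_M^{xy}$ whenever $M(y)<M(x)$.*

**Proof.** We omit the superscript $xy$ and put $I_M:=(M(y),M(x))=I_{\Phi M}$.

*Step 1.* We show that, if $c<d$ and $(c,d)\subseteq I_M\cap I_N$, then

$$\rho_M\le\rho_N\text{ on }(c,d)\iff\rho_{\Phi M}\le\rho_{\Phi N}\text{ on }(c,d).\tag{4.2}$$

It suffices to check that the left side fails exactly when there are $P,Q\in\mathcal E$ with

$$P^\circ=c+(d-c)\mathbf 1_x,\qquad Q^\circ=d-(d-c)\mathbf 1_y,\qquad(M,P)\rhd(N,Q),\tag{4.3}$$

because this condition is preserved by $\Phi$ and $\Phi^{-1}$.

Suppose that $\rho_N(s)<q<\rho_M(s)$ with $s\in(c,d)$ and $q$ rational. By (1.3), $N(\boldsymbol z_q)\le s<M(\boldsymbol z_q)$. Pick $t\in(s,d)$ with $t<M(\boldsymbol z_q)$. Let $P$ be an $x$-estimator and $Q$ the negative of a $y$-estimator, with the restrictions prescribed in (4.3) and with $P(\boldsymbol z_q)>t>Q(\boldsymbol z_q)$. Lemma 4.1 gives (4.3).

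Conversely, assume (4.3). The form of $P^\circ$ and $Q^\circ$ forces the two points in Lemma 4.1 to be our $x$ and $y$, and forces $t\in(c,d)$. The sample there satisfies $M(\boldsymbol z)>t>N(\boldsymbol z)$. It contains both points, since $M(y)<t<N(x)$. Thus $\boldsymbol z=\boldsymbol z_q$, and $\rho_N(t)\le q<\rho_M(t)$ by (1.3).

*Step 2.* Consider the set

$$\Gamma:=\{(\rho_M(t),\rho_{\Phi M}(t)):M\in\mathcal E,\ M(y)<t<M(x)\}.$$

Both of its projections equal $\mathbb R_{++}$, since $\mathcal E$ and $\mathcal F$ contain the $x$-estimators. We claim that $\Gamma$ is totally ordered coordinatewise. If not, then, after interchanging the two offending points and replacing $\Phi$ by $\Phi^{-1}$ if necessary, we have

$$s\le t,\qquad\rho_M(s)>\rho_N(t),\qquad\rho_{\Phi M}(s)<\rho_{\Phi N}(t).$$

Choose an $x$-estimator $K$ with $\rho_M(s)>\rho_K(s)\ge\rho_K(t)>\rho_N(t)$. Apply (4.2) on short intervals to the right of $s$ and of $t$, and use right-continuity. This gives

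$$\rho_{\Phi M}(s)\ge\rho_{\Phi K}(s)\ge\rho_{\Phi K}(t)\ge\rho_{\Phi N}(t),$$

a contradiction.

*Step 3.* Suppose that $(p,q_1),(p,q_2)\in\Gamma$ with $q_1<q_2$. By Step 2, every point of $\Gamma$ with second coordinate in $(q_1,q_2)$ has first coordinate $p$. Choose $M,N$ so that $\Phi M,\Phi N$ are $x$-estimators with $q_1<\rho_{\Phi N}<\rho_{\Phi M}<q_2$ on $(0,1)$. Then $\rho_M=\rho_N=p$ on $(0,1)$, contrary to (4.2). The same argument applies to $\Phi^{-1}$. Hence $\Gamma$ is the graph of an increasing bijection. $\square$

**4.5 Theorem.** *Let $|X|\ge4$, let $\mathcal E$ and $\mathcal F$ be admissible classes on $(X,\Theta)$ and $(Y,\Theta')$, and let $\Phi:\mathcal E\to\mathcal F$ be an order isomorphism. Then there are a bijection $\pi:X\to Y$, an increasing homeomorphism $h:\Theta\to\Theta'$ and a power transform $\tau$ with the following property. For every $T$-function $\psi$ with $\vartheta_\psi\in\mathcal E$, the function $\tau\psi$ is a $T$-function, and*

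$$(\Phi\vartheta_\psi)(\pi x_1,\dots,\pi x_n)=h\big(\vartheta_{\tau\psi}(x_1,\dots,x_n)\big)\tag{4.4}$$

*for all samples. Here $\pi$, $h$ and $r$ are unique, and $(a,b)$ is unique up to a common constant factor.*

**Proof.** We may take $\Theta=\Theta'=\mathbb R$. By Lemma 4.3, we may further assume the hypotheses of Lemma 4.4.

*Step 1: the functions $\gamma_{xy}$ are multiples of a single power.* Let $x,x',y,y'$ be distinct and let $p,p',q,q'>0$. Let $F$ take the values $p,p',-1/q,-1/q'$ at these points and vanish elsewhere, and put $M:=F[\cdot]$. Then $\rho_M^{xy}(0)=pq$, and similarly for the other three pairs. The definition of the ratios gives

$$\rho^{xy}_{\Phi M}(0)\,\rho^{x'y'}_{\Phi M}(0)=\rho^{xy'}_{\Phi M}(0)\,\rho^{x'y}_{\Phi M}(0),$$

that is,

$$\gamma_{xy}(pq)\,\gamma_{x'y'}(p'q')=\gamma_{xy'}(pq')\,\gamma_{x'y}(p'q).$$

Put $c_{xy}:=\gamma_{xy}(1)$ and $\delta_{xy}:=\gamma_{xy}/c_{xy}$. We obtain

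$$c_{xy}c_{x'y'}=c_{xy'}c_{x'y},\qquad\delta_{xy}(pq)=\delta_{xy'}(p)\,\delta_{x'y}(q).\tag{4.5}$$

Setting $q=1$ or $p=1$ shows that $\delta_{xy}=\delta_{xy'}=\delta_{x'y}$. In a set with at least three elements, any ordered pair of distinct points can be reached from any other by changing one entry at a time. So all the $\delta_{xy}$ coincide. By (4.5), this increasing bijection is multiplicative, and hence equals $p\mapsto p^r$ for some $r>0$.

*Step 2: the constants factor.* Fix $x_0\in X$. For distinct $x,y\in X\setminus\{x_0\}$, consider $\kappa:=c_{xx_0}c_{x_0y}/c_{xy}$. By (4.5), it is unchanged when either $x$ or $y$ is changed. Since $|X\setminus\{x_0\}|\ge3$, it is constant. Put $c_{x_0x_0}:=\kappa$, $a(x):=c_{xx_0}$ and $b(y):=\kappa/c_{x_0y}$. Then

$$\gamma_{xy}(p)=\frac{a(x)}{b(y)}\,p^r\qquad\text{for all }x\ne y.\tag{4.6}$$

Let $\tau$ be the corresponding power transform.

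*Step 3: arbitrary samples.* Let $M=\vartheta_\psi\in\mathcal E$ and $\Phi M=\vartheta_\varphi$. Fix a sample $\boldsymbol x$, and let $E$ be its set of entries. Let $C$ be the countable set consisting of the values $M(x)$, $x\in E$, and of the discontinuities of the monotone ratios of $\psi$ and $\varphi$ for pairs in $E$.

For $t\notin C$, the functions $\varphi_t$ and $\tau\psi_t$ have the same nonzero signs on $E$. If $\psi_t(x)>0>\psi_t(y)$ with $x,y\in E$, then Lemma 4.4 and (4.6) give

$$-\frac{\varphi_t(x)}{\varphi_t(y)}=\gamma_{xy}\Big(-\frac{\psi_t(x)}{\psi_t(y)}\Big)=-\frac{\tau\psi_t(x)}{\tau\psi_t(y)}.$$

So $\varphi_t[\boldsymbol x]$ and $\tau\psi_t[\boldsymbol x]$ have the same sign. This follows from (P) if both signs occur on $E$, and is trivial otherwise.

Now let $t<\vartheta_\varphi(\boldsymbol x)$ be arbitrary. Choose $t'\notin C$ between $t$ and $\vartheta_\varphi(\boldsymbol x)$, so that $\tau\psi_{t'}[\boldsymbol x]>0$. By Lemma 1.3 and (3.1), $\alpha^r\tau\psi_{t'}\le\beta^r\tau\psi_t$ for some $\alpha,\beta\ge0$, not both zero. If $\alpha>0$, this gives $\tau\psi_t[\boldsymbol x]>0$. If $\alpha=0$, then $\tau\psi_t\ge0$ on $X$. Some entry satisfies $\psi_{t'}(x_i)>0$, hence $\psi_t(x_i)>0$, and again $\tau\psi_t[\boldsymbol x]>0$.

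Symmetrically, $\tau\psi_t[\boldsymbol x]<0$ for $t>\vartheta_\varphi(\boldsymbol x)$. Thus $\tau\psi$ is a $T$-function generating $\Phi M$.

As for uniqueness, the constants determine $h$, and the single observations then determine $\pi$. The action on the ratios determines $r$ and all quotients $a(x)/b(y)$ with $x\ne y$. These determine $(a,b)$ up to a common factor. $\square$

**4.6 Remark.** Order-reversing isomorphisms have the same form with $h$ decreasing, as one sees by composing with a decreasing homeomorphism. The class of means, where $X=\Theta$ and $M(x)=x$, is not admissible, and we make no claim about its full automorphism group.

## 5 Automorphisms of particular classes of estimators

**5.1 Theorem.** *Let $|X|\ge4$. The order automorphisms of each class below are exactly the maps (4.4) in which $\pi$ is a permutation of $X$, $h$ is an increasing homeomorphism of $\Theta$, and $\tau$ can be chosen as follows.*

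| Class | Exponent | Weights |
|---|---|---|
| $\mathcal W$ | any $r>0$ | any positive $a,b$ |
| $\mathcal T$, $\mathcal Z$ | $r=1$ | $a,b$ rational-valued |
| $\mathcal B$ | $r=1$ | $a=b$ |
| $\mathcal A$ | $r=1$ | $a=b=1$ |

*For $\Theta=\mathbb R$, the same holds for $\mathcal W^b$, $\mathcal T^b$, $\mathcal Z^b$ and $\mathcal B^b$.*

**Proof.** Every $\pi$ and $h$ gives an automorphism of each class. The listed transforms and their inverses preserve the respective classes, by Proposition 3.1 (i), (ii) and Definition 1.2. They also preserve boundedness, because they do not change $M^\circ$. By Proposition 3.1 (iii), they induce well-defined order automorphisms.

Conversely, let $\Phi$ be an automorphism. By Theorem 4.5 we may assume that $\Theta=\mathbb R$ and $\Phi\vartheta_\psi=\vartheta_{\tau\psi}$. All the test estimators below are bounded.

*The classes $\mathcal T$ and $\mathcal Z$.* Fix $x\ne y$ and an irrational $p>0$. Let $f:\mathbb R\to\mathbb R$ be a continuous nondecreasing surjection that equals $1/(1+p)$ on $[0,1]$ and is strictly increasing elsewhere. It takes each rational value exactly once. Hence $\psi_t:=\mathbf 1_x-f(t)$ defines a $Z$-function, and $-\psi_t(x)/\psi_t(y)=p$ for $t\in[0,1]$.

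If $q:=\gamma_{xy}(p)$ were rational, then $\tau\psi_t[\boldsymbol z_q]$ would vanish on $[0,1]$. This is impossible, since $\tau\psi$ is a $T$-function. So $\gamma_{xy}$ maps irrationals to irrationals. Applying this to $\Phi^{-1}$ as well, we get $\gamma_{xy}(\mathbb Q_{++})=\mathbb Q_{++}$.

In particular, $a(x)/b(y)=\gamma_{xy}(1)$ is rational, and Theorem 2.1 gives $r=1$. Since $x\ne y$ were arbitrary, all values of $a$ and $b$ are rational multiples of a single number.

*The class $\mathcal B$.* Let $E=\{x,y,z\}$ have three elements. Put $F:=\mathbf 1_z-\mathbf 1_y$ and $\psi_t:=F-t$. Then $\vartheta_{\tau\psi}$ is also generated by some $\varphi_t=w\,(G-g(t))$. By Lemma 1.5 and (P), $\tau\psi_t$ is proportional to $\varphi_t$ on $E$ for all but countably many $t\in(-1,1)$. By continuity,

$$\tau\psi_t|_E\in\operatorname{span}(w|_E,\,wG|_E),\qquad t\in(-1,1).\tag{5.1}$$

Hence the three functions $(1+t)^r$, $(1-t)^r$ and $\tau\psi_t(x)$ are linearly dependent on $(-1,1)$. The first two are independent and the third vanishes at $0$. Therefore

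$$\tau\psi_t(x)=\kappa\big((1-t)^r-(1+t)^r\big)\quad\text{with }\kappa\ne0.$$

The right side has a finite nonzero derivative at $0$. The left side equals $a(x)|t|^r$ for $t\le0$ and $-b(x)t^r$ for $t>0$. So $r=1$ and $a(x)=b(x)$.

*The class $\mathcal A$.* The preceding argument applies with $w=1$, so $\tau\psi_t=a\,(F-t)$. By (5.1), the plane spanned by $a|_E$ and $aF|_E$ contains the constant $1$. Thus $1/a$ is an affine function of $F$ on $E$, which means that $2/a(x)=1/a(y)+1/a(z)$. This holds for all distinct $x,y,z$, so $a$ is constant. $\square$

## 6 Isometries

Let $\Theta=\mathbb R$, and let $\|M-N\|$ be the supremum of $|M-N|$ over all samples. Our classes are not linear spaces, so the Mazur–Ulam theorem is not available. We show instead that the distance determines the order up to reversal.

**6.1 Theorem.** *Let $|X|\ge4$. Let $\mathcal E$ and $\mathcal F$ be admissible classes of bounded estimators on $(X,\mathbb R)$ and $(Y,\mathbb R)$, stable under $M\mapsto\pm M+c$ for $c\in\mathbb R$. A bijection $\Phi:\mathcal E\to\mathcal F$ is an isometry if and only if $\Phi$ or $-\Phi$ has the form (4.4) with $h$ a translation.*

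*In particular, the table in Theorem 5.1 describes the surjective isometries of $\mathcal W^b$, $\mathcal T^b$, $\mathcal Z^b$ and $\mathcal B^b$.*

**Proof.** Sufficiency follows from Proposition 3.1 (iii).

For a finite set $\mathcal S\subseteq\mathcal E$ and $\varepsilon>0$, call a pair $P,Q\in\mathcal E$ *$(\mathcal S,\varepsilon)$-aligned* if

$$\|P-A\|+\|A-Q\|\le\|P-Q\|+\varepsilon\qquad\text{for all }A\in\mathcal S.$$

We claim that $M^\circ=N^\circ$ if and only if there is a finite $\mathcal S$ such that

$$\big|\,\|M-P\|-\|N-P\|\,\big|\le4\varepsilon\tag{6.1}$$

for every $\varepsilon>0$ and every $(\mathcal S,\varepsilon)$-aligned pair.

Suppose that $M^\circ=N^\circ$, and take $\mathcal S:=\{\pm M,\pm N\}$. Let $P,Q$ be aligned. Changing the signs of $M,N,P,Q$ together if necessary, we find a sample $\boldsymbol z$ with $Q(\boldsymbol z)-P(\boldsymbol z)\ge\|P-Q\|-\varepsilon$. Since $\|A-Q\|\ge Q(\boldsymbol z)-A(\boldsymbol z)$, alignment gives

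$$\|A-P\|\le A(\boldsymbol z)-P(\boldsymbol z)+2\varepsilon,\qquad A\in\mathcal S.\tag{6.2}$$

Let $y$ be an entry of $\boldsymbol z$ with $P(y)\le P(\boldsymbol z)$. Since $A(y)-P(y)\le\|A-P\|$, (6.2) yields $A(y)\le A(\boldsymbol z)+2\varepsilon$. For $A=-M$ this reads $M(\boldsymbol z)\le M(y)+2\varepsilon$. Using (6.2) for $A=M$, we get

$$\|M-P\|\le M(y)-P(y)+4\varepsilon=N(y)-P(y)+4\varepsilon\le\|N-P\|+4\varepsilon.$$

By symmetry, (6.1) holds.

Conversely, suppose that $M(x)\ne N(x)$. Let $\mathcal S$ be finite, and enlarge it to contain $M$ and $N$. Corollary 3.6 gives $P_0,Q_0\in\mathcal E$ with

$$Q_0\le A-A(x)\le P_0\quad(A\in\mathcal S),\qquad P_0(x)<\varepsilon/2,\qquad Q_0(x)>-\varepsilon/2.$$

Put $P:=P_0-R$ and $Q:=Q_0+R$, with $R$ so large that $P\le A\le Q$ for all $A\in\mathcal S$. Then

$$R+A(x)-\varepsilon/2\le\|A-P\|\le R+A(x),\qquad\|A-Q\|\le R-A(x),\qquad\|P-Q\|\ge2R-\varepsilon.$$

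So the pair is aligned, while the left side of (6.1) is at least $|M(x)-N(x)|-\varepsilon/2$. This violates (6.1) for small $\varepsilon$, and the claim is proved.

Now let $\Phi$ be a surjective isometry. By the claim and (4.1), it maps the constants onto the constants, and it acts on them as $c\mapsto\pm c+c_0$. We may therefore assume that it fixes every constant. It then preserves

$$\sup M=\lim_{c\to-\infty}(\|M-c\|+c)\qquad\text{and}\qquad\inf M=\lim_{c\to\infty}(c-\|M-c\|).$$

Finally, $M\le N$ holds if and only if $\|M-P\|\le\|N-P\|$ for all $P\in\mathcal E$ with $\sup P\le\min(\inf M,\inf N)$. Necessity is clear, and for sufficiency one takes $P=N-R$ with $R$ large. Hence $\Phi$ is an order isomorphism fixing the constants, and Theorem 4.5 applies. $\square$

## 7 Examples

**7.1 Example (Expectiles and $L^p$-quantiles).** Let $X\subseteq\Theta$, $\alpha\in(0,1)$ and $r>0$. Let $e_{\alpha,r}(\boldsymbol x)$ be the solution $t$ of

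$$\alpha\sum_i(x_i-t)_+^r=(1-\alpha)\sum_i(t-x_i)_+^r.$$

This is the empirical $L^{r+1}$-quantile, and it is the empirical expectile for $r=1$. The transform with $a=\alpha$ and $b=1-\alpha$ carries the sample mean to $e_{\alpha,r}$. Hence all these estimators lie in a single orbit of the automorphism group of $\mathcal W$.

Inequalities are transferred together with their best constants. Take $X=[c,d]\subset\Theta=\mathbb R_{++}$. The arithmetic and harmonic means satisfy $H\le A$ and $\sup(A-H)=(\sqrt d-\sqrt c)^2$; see Shisha and Mond [18]. They are generated by $x-t$ and $1/t-1/x$. Proposition 3.1 gives

$$0\le e_{\alpha,r}(x_1,\dots,x_n)-\frac1{e_{1-\alpha,r}(1/x_1,\dots,1/x_n)}\le(\sqrt d-\sqrt c)^2.$$

For every $\alpha$ and $r$, the constant is the best one valid for all sample sizes. $\square$

**7.2 Example (Automorphisms not induced by maps of samples).** Let $\Theta=\mathbb R$, $a=b=1$, $r\ne1$ and $k:=2^{1/r}$, and let $\Phi$ be the corresponding automorphism of $\mathcal W$. Take a sample $\boldsymbol x$ of three distinct points. Let $F_1$ and $F_2$ take the values $(k,-1,-1)$ and $(-1,k,-1)$ there. Put $F_3:=(F_1+F_2)/2$ and $M_i:=F_i[\cdot]$.

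Then $(\Phi M_1)(\boldsymbol x)=(\Phi M_2)(\boldsymbol x)=0$. But $(\Phi M_3)(\boldsymbol x)=0$ would require $k(k-1)=2$, that is, $r=1$. Since $M_3=(M_1+M_2)/2$, there is no sample $\boldsymbol y$, even a weighted one, with $(\Phi M)(\boldsymbol x)=M(\boldsymbol y)$ for all $M$. So $\Phi$ preserves all comparisons and distances between two estimators, but not pointwise betweenness of three. $\square$

**7.3 Example (Small sample spaces).** Let $|X|\in\{2,3\}$ and $\Theta=\mathbb R$. Put $\gamma(p):=\exp((\ln p)^3)$, so that $\gamma(1/p)=1/\gamma(p)$. Any $u:X\to\mathbb R$ takes one of the two strict signs at most once. We can therefore choose $u^*$ with the same signs as $u$ such that

$$-\frac{u^*(x)}{u^*(y)}=\gamma\Big(-\frac{u(x)}{u(y)}\Big)\qquad\text{whenever }u(x)>0>u(y).$$

Then $u(x)+qu(y)$ and $u^*(x)+\gamma(q)u^*(y)$ have the same sign for all $x\ne y$ and $q>0$. Put $\psi^*_t:=(\psi_t)^*$.

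A convex polygon that meets a closed quadrant meets it in a boundary point. So the quadrant condition in the proof of Proposition 3.1 (i) can be tested on pairs of points, and $\psi^*$ is a $W$-function whenever $\psi$ is. By Lemma 1.3, where real weights may replace rational ones by continuity, $D(\psi^*,\varphi^*)=D(\psi,\varphi)$.

Hence $\vartheta_\psi\mapsto\vartheta_{\psi^*}$ is an isometric order automorphism of $\mathcal W$, whose inverse is obtained from $\gamma^{-1}$. It fixes every $M^\circ$ and acts on the ratios by $\gamma$, which is not of the form (4.6). Thus the assumption $|X|\ge4$ in Theorems 4.5, 5.1 and 6.1 cannot be weakened. $\square$
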